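# A second law of entanglement manipulation at the edge of separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-entangling operations, no single function governs all asymptotic transformations of entangled states. We show that such a function emerges when the entanglement is weak. We consider finite-dimensional bipartite states that approach a full-rank smooth point of the boundary of the separable set, as almost every entangled state does when mixed with white noise. Let $t$ be the best signal-to-noise ratio with which an entanglement witness detects one copy. We prove that, to leading order, the conversion rate between any two such states is the ratio of their values of $t^2$. The loss in a round trip therefore tends to zero, although no entanglement is generated and no catalyst is used. Exchanges with pure entanglement remain irreversible, by a universal factor: to leading order, the distillable entanglement is $t^2/2$ nats and the entanglement cost is $\pi^2t^2/8$ nats. Their ratio tends to $4/\pi^2$ in every dimension. In particular, there are open sets of irreversible states among two-qubit states and among states with positive partial transpose.

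---

For pure bipartite states, entanglement obeys a second law. One number, the entropy of entanglement, fixes every asymptotic conversion rate, and every conversion can be undone [1, 2]. Much work has gone into extending this law to mixed states. Brandão and Plenio proposed to allow operations that create a vanishing amount of generalised robustness [3], and the generalised quantum Stein's lemma [4, 5] shows that their theory is reversible. An entanglement battery offers another route [6].

If the operations may create no entanglement at all, the law fails. Lami and Regula found a two-qutrit state that costs more entanglement than it yields, even when all non-entangling operations are allowed [7]. They asked for an expression for the entanglement cost, for a description of the irreversible states, and for the origin of the loss. Their example has since been shown to obey an exponential strong converse [8], and the rates of flower states have been evaluated [9]. The cost of a general state is known to satisfy a strong converse, but only regularised expressions for it are available [10]. The lower bounds on the non-entangling cost in Refs. [7, 8] vanish on every full-rank state and on every state with positive partial transpose (PPT). Generic irreversibility is known for local operations and classical communication [11], but that does not constrain the larger non-entangling class.

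These results leave open whether a second law survives in any generic regime of mixed-state entanglement. Here we find one. Near a full-rank smooth boundary point of the separable set, a single-copy function determines all conversion rates to leading order. In the same regime we determine the distillable entanglement and the entanglement cost to leading order, and find that their ratio is a universal constant.

## Weak entanglement

A channel is *non-entangling* if it maps separable states to separable states. The rate $R(\rho\to\omega)$ is the supremum of the numbers $R$ such that non-entangling channels turn $\rho^{\otimes n}$ into $\omega^{\otimes\lfloor Rn\rfloor}$ with vanishing trace-norm error. With $\Phi_2$ the entanglement bit, the distillable entanglement and the entanglement cost, measured in nats, are
$$E_d(\rho)=R(\rho\to\Phi_2)\ln2,\qquad E_c(\rho)=\frac{\ln 2}{R(\Phi_2\to\rho)}.$$

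We call a Hermitian operator $w$ a *witness* if $\operatorname{Tr}w\sigma\le0$ for all separable states $\sigma$. For a full-rank entangled state, define
$$t(\rho):=\max\left\{\operatorname{Tr}w\rho\;:\;w\text{ a witness},\ \operatorname{Tr}\rho w^2=1\right\}.\tag{1}$$
This is the best signal-to-noise ratio of a witness measured on one copy.

A separable state $\sigma_*$ is *regular* if it has full rank and, up to positive multiples, exactly one non-zero witness has zero expectation on it. Geometrically, $\sigma_*$ is a full-rank boundary point of the separable set with a unique supporting hyperplane. We study entangled states that tend to a regular state along any path. The many-copy limit is always taken first.

## A second law near separability

**Theorem 1.** *Let $\sigma_*$ and $\sigma_*'$ be regular states of two finite-dimensional bipartite systems. For every $\varepsilon>0$ there are neighbourhoods of $\sigma_*$ and $\sigma_*'$ such that all entangled states $\rho$ in the first and $\omega$ in the second satisfy*
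$$(1-\varepsilon)\frac{t(\rho)^2}{t(\omega)^2}\le R(\rho\to\omega)\le(1+\varepsilon)\frac{t(\rho)^2}{t(\omega)^2}.\tag{2}$$
*In particular, $R(\rho\to\omega)R(\omega\to\rho)\to1$ as $\rho\to\sigma_*$ and $\omega\to\sigma_*'$.*

Thus $t^2$ plays the role of entropy for these states. The two systems may have different dimensions, and $t(\rho)$ and $t(\omega)$ need not be comparable. The protocols are exactly non-entangling, and their error vanishes at fixed $\rho$ and $\omega$.

## The loss against pure entanglement is universal

The conversions of Theorem 1 cannot be obtained by distilling entanglement bits and diluting them again.

**Theorem 2.** *Let $\sigma_*$ be a regular state of a finite-dimensional bipartite system. As entangled states $\rho$ tend to $\sigma_*$,*
$$\frac{E_d(\rho)}{t(\rho)^2}\to\frac12,\qquad\frac{E_c(\rho)}{t(\rho)^2}\to\frac{\pi^2}{8},\qquad\text{and hence}\qquad\frac{E_d(\rho)}{E_c(\rho)}\to\frac4{\pi^2}\approx0.405 .\tag{3}$$

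Since $E_d$ equals the regularised relative entropy of entanglement [3–5], the first limit also evaluates that quantity to leading order. As an example, the two-qubit state $F\Phi_2+(1-F)(I-\Phi_2)/3$ has $t=2F-1$, and (3) applies as $F\downarrow1/2$.

Regularity is a generic condition, in the following sense.

**Corollary 3.** *Let the local dimensions satisfy $2\le d_A,d_B<\infty$.*

*(a) For Lebesgue-almost every entangled state $\omega$, the segment from $\omega$ to the maximally mixed state enters the separable set at a regular state. Thus $E_d/E_c\to4/\pi^2$ as white noise removes the entanglement of $\omega$.*

*(b) For two qubits, every full-rank boundary point of the separable set is regular.*

*(c) There is a non-empty open set of states with $E_d<E_c$. If $d_Ad_B>6$, there is such a set consisting of PPT states.*

## Discussion

Pure entangled states are reversibly interconvertible among themselves. Weakly entangled states near regular points become so in the limit. A round trip between the two classes returns, in the same limit, the fraction $4/\pi^2$ of the input. The irreversibility found in Ref. [7] therefore does not require a special support or a negative partial transpose. We know of no earlier PPT example.

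Our theorems are leading-order statements. They do not assert exact reversibility at a fixed distance from the boundary, and we do not estimate the size of the neighbourhoods. They do not cover rank-deficient or non-smooth boundary points. Evaluating (1) still requires an optimisation over the witnesses of one copy. Finally, the protocols use global measurements, so they are not claimed to be implementable locally.

## Methods

This section describes the ideas. Complete proofs are in the Supplementary Information.

### The Gaussian picture

Let $w$ attain (1) and put $N=nt^2$. On $\rho^{\otimes n}$, the average of $w$, centred and divided by $t$, is approximately Gaussian with mean $0$ and variance $1/N$. On separable states its mean is at most $-1$. This picture is familiar from local asymptotic normality [12]. We use it only as a guide, because we need exponentially accurate estimates for signed combinations of states.

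### The main idea: witnesses with a complex parameter

For small $\zeta>0$, the operator $(I+\zeta w)^{\otimes n}$ has expectation at most $1$ on all separable states of $n$ copies. This follows from Piani's conditioning argument [13]. We prove that the same bound holds in modulus for all complex $\zeta$ in a disc tangent to the imaginary axis, and for every witness. This controls the Fourier transform of the witness statistics, and so limits how sharp a separable state can make them.

### Sketch of the proof of Theorem 2

The tempered negativity of Ref. [7] uses one operator that is bounded both in operator norm and on separable states. We use a holomorphic family of operators on a half-plane. It satisfies the first bound on a segment of the boundary and the second on the rest. Poisson's inequality combines the two, and the best segment gives $\pi^2/8$.

For the matching protocol, we write a square root of $\rho^{\otimes n}$ approximately as a superposition of square roots of separable states. The coefficients come from an outer function [14]. A weak dephasing, in the spirit of pinching [15], turns this superposition into a signed mixture of separable states.

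### Sketch of the proof of Theorem 1

The channel draws a number $x$, checks that the witness statistic of the input is close to $x$, and prepares the output with its own statistic shifted by $x$. On separable inputs, the large coefficients of these preparations cancel in the average over $x$. For this to work, $x$ must be bounded while retaining a Gaussian bound on its complex Laplace transform. We obtain such a variable from biased coins with widely separated step sizes.

---

# Supplementary Information

## I. General definitions

### A. Known facts

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. For functions, the last two denote the $L^1$ and $L^2$ norms. Let $\mathcal S$ be the cone of separable operators. The base norm of a Hermitian operator is
$$\|Y\|_{\mathcal S}:=\min\{\operatorname{Tr}(\sigma_++\sigma_-):\ Y=\sigma_+-\sigma_-,\ \sigma_\pm\in\mathcal S\}.$$
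On states it equals one plus twice the standard robustness. We use three standard facts [3, 7, 16].

- **(F1)** $E_c(\rho)$ is the infimum of the $R$ for which there are states $Y_n$ with $\|Y_n-\rho^{\otimes n}\|_1\to0$ and $\|Y_n\|_{\mathcal S}\le e^{nR}$ for all large $n$.
- **(F2)** If $0\le T_n\le I$, $\operatorname{Tr}T_n\rho^{\otimes n}\to1$, and $\operatorname{Tr}T_n\sigma\le e^{-nR}$ for all separable states $\sigma$, then $E_d(\rho)\ge R$.
- **(F3)** $\operatorname{Tr}\Phi_2^{\otimes k}\sigma\le2^{-k}$ for all separable states $\sigma$.

### B. Conventions

Fix a regular state $\sigma_*$, with witness $w_*$ normalised by $\operatorname{Tr}\sigma_*w_*^2=1$. Throughout, $\rho$ is entangled and close to $\sigma_*$, $t=t(\rho)$, and $w$ attains (1).

Auxiliary parameters are fixed first. Then $\rho$ is taken close enough to $\sigma_*$, and finally the number $n$ of copies is taken large. Constants $C,c>0$ may change from line to line and may depend on parameters already fixed, but not on $\rho$ or $n$. The symbol $o(1)$ denotes a quantity that vanishes in the iterated limit $\lim_{\rho\to\sigma_*}\limsup_{n\to\infty}$, uniformly in all other variables.

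With $w_i$ acting on the $i$-th copy, put
$$N=nt^2,\qquad\Xi=\frac1{nt}\sum_{i=1}^n(w_i-t),\qquad F(z)=e^{Nz\Xi/2}\sqrt\rho^{\,\otimes n}\quad(z\in\mathbb C).$$
Let $\mathbb E$ denote expectation in $\rho^{\otimes n}$. Then $\|h(\Xi)F(0)\|_2^2=\mathbb E|h(\Xi)|^2$ for every function $h$.

For a function or measure $g$ on $\mathbb R$ we write $\hat g(\zeta)=\int g(x)e^{N\zeta x}dx$. The inversion formula, along a vertical line, and Plancherel's identity read
$$g(x)=\frac N{2\pi i}\int\hat g(\zeta)e^{-N\zeta x}d\zeta,\qquad\|g\|_2^2=\frac N{2\pi}\int|\hat g(iy)|^2dy .$$
We use $\operatorname{sinc}z=\sin z/z$, which satisfies $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$.

For $\kappa>0$, let $\Pi_\kappa$ be the convolution of the indicator of $[-N^{-1/3},N^{-1/3}]$ with the centred Gaussian density of variance $1/(\kappa N)$. Then $0\le\Pi_\kappa\le1$, and $\Pi_\kappa\to1$ uniformly on $|x|\le N^{-2/5}$ as $N\to\infty$. For large $N$,
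$$|\hat\Pi_\kappa(\zeta)|\le\exp\Big(\frac{N\operatorname{Re}(\zeta^2)}{2\kappa}+N^{2/3}|\operatorname{Re}\zeta|\Big).\tag{S1}$$

### C. Geometry near a regular state

**Lemma S1.** *As $\rho\to\sigma_*$, we have $t\to0$ and $w\to w_*$. Moreover, for fixed $L,\eta>0$ and $\rho$ close enough to $\sigma_*$:*

*(a) $F(z)F(z)^\dagger\in\mathcal S$ whenever $|z|\le L$ and $\operatorname{Re}z\le-1-\eta$.*

*(b) $\mathbb Ee^{Nx\Xi}\le e^{CNx^2}$ for all real $x$, and $\mathbb Ee^{Nx\Xi}\le e^{N(1+C_Lt)x^2/2}$ for $|x|\le L$.*

*Proof.* Since $\sigma_*$ has full rank, $\|w\|$ stays bounded. Hence $0<t\le\operatorname{Tr}w(\rho-\sigma_*)\to0$. Every limit point of $w$ is a normalised witness with zero expectation on $\sigma_*$, so it equals $w_*$.

(a) In the inner product $\operatorname{Re}\operatorname{Tr}\rho XY$ on Hermitian operators, $tw$ is the point of the witness cone nearest to $I$. Therefore $\operatorname{Re}\operatorname{Tr}\rho(I-tw)w'\le0$ for all witnesses $w'$. By duality of closed cones,
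$$\sigma:=\rho-\tfrac t2(w\rho+\rho w)\in\mathcal S .$$
The operator $F(z)F(z)^\dagger$ is a positive multiple of $\rho_z^{\otimes n}$, where
$$\rho_z=e^{tzw/2}\rho\,e^{t\bar zw/2}=\sigma+\tfrac t2\big[(1+z)w\rho+(1+\bar z)\rho w\big]+O(t^2).$$
Suppose that $\rho_z\notin\mathcal S$ along a sequence with $\rho\to\sigma_*$ and $z$ in the stated region. Choose witnesses $w'$ with $\operatorname{Tr}\sigma_*w'^2=1$ and $\operatorname{Tr}w'\rho_z>0$. Since $\rho_z\to\sigma_*$, regularity forces $w'\to w_*$. Then $\operatorname{Tr}w'\rho_z\le t(1+\operatorname{Re}z+o(1))<0$, a contradiction.

(b) We have $\mathbb Ee^{Nx\Xi}=(\operatorname{Tr}\rho e^{tx(w-t)})^n$, where $w-t$ is bounded, has mean $0$, and has variance at most $1$. The two bounds follow from Hoeffding's lemma and from Taylor expansion. ∎

## II. Witnesses with a complex parameter

For an operator $T$ on $AB$, not necessarily Hermitian, let $\|T\|_\times=\max|\langle a'b'|T|ab\rangle|$, the maximum being over local unit vectors. Its stabilised version is
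$$\|T\|_{\rm st}:=\sup\{\|T\otimes M\|_\times:\ \|M\|_\times\le1\},$$
where $M$ acts on any finite-dimensional system $A'B'$ and the cut is $AA':BB'$. By induction, $\|T^{\otimes n}\|_\times\le\|T\|_{\rm st}^n$. Hence, for Hermitian $Y$,
$$|\operatorname{Tr}YT^{\otimes n}|\le\|Y\|_{\mathcal S}\,\|T\|_{\rm st}^n .\tag{S2}$$

If $T$ is diagonal in a product basis $\{|k\rangle|l\rangle\}$, then $\|T\|_{\rm st}\le\|T\|$. Indeed, write $|a\rangle=\sum_k|k\rangle|a_k\rangle$, and similarly for the other three vectors. Then
$$|\langle a'b'|T\otimes M|ab\rangle|\le\|T\|\sum_k\|a_k'\|\|a_k\|\sum_l\|b_l'\|\|b_l\|\le\|T\|.$$
Expanding in a basis of Hermitian product operators gives $\|T\|_{\rm st}\le C\|T\|$ for every $T$.

**Proposition S2.** *There is $r_0>0$, depending only on $d_A$ and $d_B$, such that every witness $w$ with $\|w\|\le1$ satisfies*
$$\|I+\zeta w\|_{\rm st}\le1\qquad\text{for all complex }\zeta\text{ with }|\zeta-r_0|\le r_0 .$$

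*Proof.* In this proof, constants depend only on $d_A$ and $d_B$. Put $u=-w$, so that $u$ has non-negative expectation on product vectors. Fix $M$ with $\|M\|_\times\le1$ and four unit vectors, and let $\mu(T)=\langle a'b'|T\otimes M|ab\rangle$.

*Step 1: a normal form.* Enlarging the ancillas if necessary, write $|a\rangle=\sum_k\alpha|k\rangle\otimes|v_k\rangle$ with the $v_k$ orthonormal and $\|\alpha\|_2=1$. Define $\alpha',\beta,\beta'$ in the same way from $a',b,b'$. Then
$$\mu(T)=\operatorname{Tr}\big[Q\,(\alpha'\otimes\beta')^\dagger T(\alpha\otimes\beta)\big],\qquad\|Q\|_\times\le1,$$
where $Q$ is the transposed matrix of $M$ in these orthonormal systems.

Changing the systems multiplies the four matrices on the right by arbitrary unitaries. By the singular value decomposition we may assume $\alpha'^\dagger\alpha=\operatorname{diag}(r_k)$ and $\beta'^\dagger\beta=\operatorname{diag}(s_l)$. The entries of each are non-negative and sum to at most $1$. Multiplying $M$ by a phase, we may also assume $\mu(I)=1-\epsilon$ with $0\le\epsilon\le1$.

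Let $d_{kl}=1-\operatorname{Re}\langle kl|Q|kl\rangle\in[0,2]$. Then
$$\epsilon=\Big(1-\sum_kr_k\sum_ls_l\Big)+\sum_{k,l}r_ks_ld_{kl},$$
and both terms are non-negative. Thus $\|\alpha'-\alpha\|_2^2=2-2\sum_kr_k\le2\epsilon$, and likewise for $\beta$. Put $p_k=\|\alpha|k\rangle\|^2$ and $q_l=\|\beta|l\rangle\|^2$. Since $p_k\le2r_k+\|(\alpha'-\alpha)|k\rangle\|^2$, and similarly for $q_l$,
$$\sum_{k,l}p_kq_ld_{kl}\le C\epsilon .\tag{S3}$$

*Step 2: $Q$ is close to the identity.* Let $e=\langle jh|Q-I|kl\rangle$. We claim that
$$|e|^2\sqrt{p_jp_kq_hq_l}\le C\epsilon .\tag{S4}$$
For a unit vector $f$ on $B$, the operator $K=\langle f|Q|f\rangle$ is a contraction on $A$. So
$$|\langle j|K-I|k\rangle|^2\le\|(K-I)|k\rangle\|^2\le2\big(1-\operatorname{Re}\langle k|K|k\rangle\big).$$
If $h=l$, take $f=|l\rangle$. Otherwise take the four vectors $(|l\rangle+i^\nu|h\rangle)/\sqrt2$ and polarise. In both cases $|e|^2\le4(d_{kl}+d_{kh})$. Using $K^\dagger$ gives the same bound with $j$ in place of $k$. By (S3),
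$$|e|^2\max(p_j,p_k)\min(q_h,q_l)\le C\epsilon .$$
Exchanging the parties gives $|e|^2\min(p_j,p_k)\max(q_h,q_l)\le C\epsilon$. The geometric mean of these two bounds is (S4).

*Step 3: the value of $\mu(u)$.* Let $\tilde u=(\alpha\otimes\beta)^\dagger u(\alpha\otimes\beta)$ and $m=\operatorname{Tr}\tilde u$. Every unit product vector belongs to a product basis, so its expectation of $\tilde u$ lies in $[0,m]$. By polarisation, all entries of $\tilde u$ are $O(m)$. We also have $|\langle kl|\tilde u|jh\rangle|\le\sqrt{p_jp_kq_hq_l}$. The geometric mean of these two bounds, together with (S4), gives
$$|\operatorname{Tr}(Q-I)\tilde u|\le C\sqrt{\epsilon m}.$$

It remains to replace $\alpha\otimes\beta$ on the left by $\alpha'\otimes\beta'$. With $\Delta=\alpha'-\alpha$ and $\Delta'=\beta'-\beta$, the difference is $\Delta\otimes\beta+\alpha\otimes\Delta'+\Delta\otimes\Delta'$. The last term contributes $O(\epsilon)$. For the first, note that $u_f=\langle\beta f|u|\beta f\rangle$ is a positive contraction on $A$ for every unit vector $f$. Cauchy–Schwarz gives
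$$|\langle j|\Delta^\dagger u_f\,\alpha|k\rangle|\le\|\Delta\|\,\langle kf|\tilde u|kf\rangle^{1/2}\le\sqrt{2\epsilon m}.$$
Polarising in $f$ shows that the first term contributes $O(\sqrt{\epsilon m})$. The second term is symmetric. Hence
$$s:=\mu(u)=m+O(\sqrt{\epsilon m}+\epsilon).$$

It follows that $|s|-\operatorname{Re}s\le C\epsilon$. This is clear if $m$ is at most a large constant times $\epsilon$. Otherwise $\operatorname{Re}s\ge m/2$ and $(\operatorname{Im}s)^2\le C\epsilon m$, and we use $|s|-\operatorname{Re}s\le(\operatorname{Im}s)^2/(2\operatorname{Re}s)$.

*Step 4: conclusion.* Since $|s|\le C$, for small enough $r_0$ we have
$$|1-\epsilon-r_0s|^2=(1-r_0|s|)^2-\epsilon(2-\epsilon-2r_0|s|)+2(1-\epsilon)r_0(|s|-\operatorname{Re}s)\le(1-r_0|s|)^2 .$$
Therefore $|\mu(I+\zeta w)|=|1-\epsilon-\zeta s|\le|1-\epsilon-r_0s|+r_0|s|\le1$. ∎

**Corollary S3.** *There are $r,C>0$ such that, for $\rho$ near $\sigma_*$ with optimal witness $w$, for $|\zeta-r|\le r$, and for Hermitian $H$,*
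$$\|I+\zeta w+iH\|_{\rm st}\le1+C\|H\|^2 .$$

*Proof.* Write $2H$ as an average of Hermitian product operators $H_k$ with $\|H_k\|\le C\|H\|$. Each $I+iH_k$ is diagonal in a product basis, so $\|I+iH_k\|_{\rm st}\le1+\|H_k\|^2/2$. Now average $I+2iH$ with $I+2\zeta w$. Proposition S2 applies to the latter if $2r\|w\|\le r_0$. ∎

## III. Distillable entanglement and a lower bound on the cost

**Proposition S4.** $E_d(\rho)/t^2\to1/2$ *as $\rho\to\sigma_*$.*

*Proof.* The operator $W=I+tw$ is positive definite. By (S2) and Corollary S3, $\operatorname{Tr}\sigma W^{\otimes n}\le1$ for separable states $\sigma$. Let $R<\operatorname{Tr}\rho\ln W$, and let $T_n$ be the spectral projector on which $W^{\otimes n}\ge e^{nR}$. The law of large numbers and Markov's inequality verify the hypotheses of (F2). Hence
$$E_d(\rho)\ge\operatorname{Tr}\rho\ln W=t^2/2+O(t^3).$$

For the upper bound, fix $\eta,\kappa>0$ and let $z_0=-1-\eta$. Inverting $\hat\Pi_\kappa$ on the line $\operatorname{Re}\zeta=-z_0/2$ and using (S1) gives
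$$\Pi_\kappa(\Xi)F(0)=\int g(y)F(z_0+iy)\,dy,\qquad|g(y)|\le\exp N\Big(\frac{z_0^2-y^2}{8\kappa}+o(1)\Big).$$
By Lemma S1(b), $\|F(z_0+iy)\|_2^2\le e^{N(z_0^2/2+o(1))}$. Let $\psi$ be the integral restricted to $|y|\le L$, with $L$ so large that the omitted part is exponentially small. As $\Xi$ has mean $0$ and variance at most $1/N$, we get $\|\psi-F(0)\|_2\to0$ as $n\to\infty$.

By Cauchy–Schwarz,
$$\psi\psi^\dagger\le\Sigma:=\|g\|_1\int_{-L}^L|g(y)|\,F(z_0+iy)F(z_0+iy)^\dagger dy,$$
and $\Sigma\in\mathcal S$ by Lemma S1(a). By (F3), every non-entangling $\Lambda$ satisfies
$$\operatorname{Tr}\Phi_2^{\otimes k}\Lambda(\rho^{\otimes n})\le2^{-k}\operatorname{Tr}\Sigma+\|\rho^{\otimes n}-\psi\psi^\dagger\|_1 .$$
Thus $E_d(\rho)/t^2\le z_0^2/2+z_0^2/(4\kappa)+o(1)$. Let $\eta\to0$ and $\kappa\to\infty$. ∎

**Proposition S5.** $\liminf_{\rho\to\sigma_*}E_c(\rho)/t^2\ge\pi^2/8$.

*Proof.* Suppose that $E_c(\rho)<Rt^2$ along a sequence $\rho\to\sigma_*$. By (F1) there are states $Y_n$ approximating $\rho^{\otimes n}$ with $\|Y_n\|_{\mathcal S}\le e^{nRt^2}$.

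Let $a=\pi/2<a'$. Choose a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-a,a]$ and to $0$ outside $[-a',a']$. For $\operatorname{Re}\xi>0$ define
$$\phi(\xi)=\frac1{2\pi}\int\frac{\chi(y)y^2}{\xi-iy}\,dy,\qquad\zeta(\xi)=\frac{t\xi}{1+t\xi/(2r)},$$
$$W(\xi)=I+\zeta(\xi)w-t^2\phi(\xi)H,\qquad H=w^2+w/r .$$
These functions are bounded, holomorphic, and continuous up to the imaginary axis. We have $\operatorname{Re}\phi(iy)=\chi(y)y^2/2$ and $|\zeta(\xi)-r|\le r$. The function
$$U(\xi)=\tfrac1n\ln|\operatorname{Tr}Y_nW(\xi)^{\otimes n}|$$
is subharmonic and bounded above. We estimate it on the imaginary axis.

For $|y|\le a'$, we have $\zeta(iy)=ity+t^2y^2/(2r)+O(t^3)$, and so
$$W(iy)^\dagger W(iy)=I+t^2y^2(1-\chi(y))H+O(t^3).$$
The operator norm therefore gives $U(iy)\le O(t^3)$ for $|y|\le a$. For $a\le|y|\le a'$ it gives $U(iy)\le\|H\|t^2y^2/2+O(t^3)$.

For $|y|\ge a'$, the number $\phi(iy)$ is imaginary. Then (S2) and Corollary S3 give $U(iy)\le Rt^2+O(t^4)$.

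Fix $x>0$. The Poisson kernel at $x$ is at most $x/(\pi y^2)$. Hence
$$U(x)\le xt^2\Big[\frac{2R}{\pi a}+C(a'-a)\Big]+O(t^3),$$
where $C$ does not depend on $a'$, $\chi$ or $x$.

On the other hand, $W(x)$ is positive definite. The law of large numbers for $\ln W(x)$ holds in $\rho^{\otimes n}$, and therefore also in $Y_n$. So
$$\liminf_{n\to\infty}U(x)\ge\operatorname{Tr}\rho\ln W(x)=t^2\big[x-x^2/2-\phi(x)\big]+O(t^3).$$
Since $\phi(x)\le xa'/\pi$, dividing by $xt^2$ and letting $t\to0$ yields
$$1-\frac x2-\frac{a'}\pi\le\frac{2R}{\pi a}+C(a'-a).$$
Letting $x\to0$ and $a'\to a=\pi/2$ gives $R\ge\pi^2/8$. ∎

## IV. Preparing weakly entangled states

Call a function $\Psi$ *admissible of type $\ell$* if:

- it is holomorphic on a half-plane $\operatorname{Re}\zeta>-c$ and real on the real axis;
- $\Psi(\zeta)-\ell\zeta$ is bounded on that half-plane;
- $\Psi(0)=\Psi'(0)=0<\Psi''(0)$, and $\operatorname{Re}\Psi''(iy)\le1$ for all real $y$.

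Then $\operatorname{Re}\Psi(iy)$ is bounded and Lipschitz in $y$. The function
$$B(y):=y^2/2+\operatorname{Re}\Psi(iy)$$
is even and convex with $B(0)=0$, so it is non-negative.

The next proposition supplies the output states of both our protocols.

**Proposition S6.** *Let $\Psi$ be admissible of type $\ell$, and let $X\ni0$ be a compact interval with $\max X<\ell-1$. For $\rho$ close enough to $\sigma_*$ and $n$ large, there are positive operators $Z_x$, $x\in X$, with the following properties.*

*(a) $\operatorname{Tr}Z_x\le Ce^{CtNx^2}$.*

*(b) $\|Z_x-\rho^{\otimes n}\|_1\to0$ as $n\to\infty$, uniformly for $|x|\le N^{-3/5}$.*

*(c) Every finitely supported real function $P$ on $X$ with $\sum_x|P(x)|\le1$ satisfies*
$$\Big\|\sum_xP(x)Z_x\Big\|_{\mathcal S}\le e^{o(1)N}\sup_{y\in\mathbb R}\Big(|\hat P(iy)|\,e^{-N\operatorname{Re}\Psi(iy)}\Big)+e^{-N}.$$

*Proof.* Fix $\eta>0$ with $\max X-\ell+3\eta\le-1$. Let $G(\xi)=e^{-N\xi^2/4}$, so that $\hat G(ik)=\sqrt{4\pi/N}\,e^{-Nk^2}$.

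*Step 1: building a Gaussian from its translates.* We construct a real function $a\in L^2$, supported in a fixed interval $[-A,-\ell+\eta]$, such that
$$\|a\|_1\le e^{CN},\qquad\sup|a*G-G|\le e^{-cN},\qquad|\hat a(ik)|\le C\sqrt N\,e^{-N\operatorname{Re}\Psi(2ik)/2}.\tag{S5}$$

Since $\Psi''(0)>0$, there is $k_0>0$ such that $\operatorname{Re}\Psi(2s+2ik)\le Cs^2-ck^2$ for $|s|,|k|\le k_0$. Define the real function
$$g_0(\lambda)=\frac N{2\pi i}\int_{-ik_0}^{ik_0}e^{N\Psi(2\zeta)/2-N\zeta\lambda}d\zeta .$$
Its transform $\hat g_0(ik)$ equals $e^{N\Psi(2ik)/2}$ for $|k|\le k_0$ and vanishes otherwise.

For $|\lambda|\ge\eta$, replace the contour by the other three sides of a rectangle whose far side lies on $\operatorname{Re}\zeta=s_1\operatorname{sgn}\lambda$. For a small fixed $s_1>0$, the far side contributes at most $CNe^{-Ns_1|\lambda|/2}$. The horizontal sides contribute at most $e^{-cN}/|\lambda|$. So the restriction $g$ of $g_0$ to $[-\eta,\eta]$ satisfies $\|g-g_0\|_2\le e^{-cN}$. Also $\|g\|_1\le C\|g_0\|_2\le C\sqrt N$.

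The function $e^{-N\Psi(2\zeta)/2}$ is bounded by $e^{CN-N\ell\operatorname{Re}\zeta}$ on a half-plane $\operatorname{Re}\zeta\ge-c_1$, with $c_1>0$. By the Paley–Wiener theorem, $\hat g(\zeta)e^{-N\Psi(2\zeta)/2}$ is the transform of a real function $a_1$. This function is supported in $(-\infty,-\ell+\eta]$ and satisfies $\|a_1(\lambda)e^{-Nc_1\lambda}\|_2\le e^{CN}$.

On the imaginary axis,
$$\hat a_1(ik)-1=e^{-N\Psi(2ik)/2}\big(\hat g(ik)-\hat g_0(ik)\big)-\mathbf 1_{|k|>k_0}.$$
Now $|e^{-N\Psi(2ik)/2}|e^{-Nk^2}=e^{-NB(2k)/2}$ has bounded $L^2$ norm, because $B(y)\ge\max(0,y^2/2-C)$. Fourier inversion and Cauchy–Schwarz give $\sup|a_1*G-G|\le e^{-cN}$.

Finally, let $a$ be the restriction of $a_1$ to $\lambda\ge-A$. Then $\|a-a_1\|_1\le e^{N(C-c_1A)}$, with $C$ independent of $A$. Since $\operatorname{Re}\Psi(2ik)$ is bounded, a large fixed $A$ gives (S5).

*Step 2: superpositions.* From now on, $x$ ranges over the points within $1/N$ of $X$. For real $\lambda$ put
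$$f_\lambda=e^{-N\lambda^2/4}F(\lambda)=e^{N\Xi^2/4}G(\Xi-\lambda)F(0),\qquad\psi_x=\int a(\lambda)f_{\lambda+x}\,d\lambda .$$
The indices $\lambda+x$ that occur lie in a fixed compact subset of $(-\infty,-1-\eta]$.

By (S5), $\psi_x-f_x=h(\Xi)F(0)$ for a function $h$ with
$$|h(\xi)|\le\min\big\{e^{-cN+N\xi^2/4},\ e^{CN(1+|\xi|)}\big\}.$$
By the first bound of Lemma S1(b), the region $|\Xi|>L_1$ contributes at most $e^{-N}$ to $\mathbb E|h(\Xi)|^2$, for a large fixed $L_1$. The second bound gives $\Pr(|\Xi|\ge s)\le2e^{-N(1-Ct)s^2/2}$ for $0\le s\le L_1$. So the remaining region contributes at most $e^{N(-2c+o(1))}$. Therefore
$$\|\psi_x-f_x\|_2\le e^{-cN},\qquad\|f_x\|_2^2\le e^{CtNx^2}.\tag{S6}$$

*Step 3: dephasing.* For $L\ge1$, let
$$\gamma(y)\propto\operatorname{sinc}^2(N^{2/3}y)\,e^{-Ny^2/4},$$
normalised to be a probability density on $[-L,L]$. It is an entire function, and
$$|\gamma(y+is)|\le CN^{2/3}\exp\big(2N^{2/3}|s|+N(s^2-y^2)/4\big).\tag{S7}$$
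With $U_y=e^{iNy\Xi/2}$, define the positive operator
$$Y_x=\int_{-L}^L\gamma(y)\,U_y\psi_x\psi_x^\dagger U_y^\dagger\,dy .$$

Expand both factors $\psi_x$, and write their indices as $\lambda+\mu$ and $\lambda-\mu$. The operator that depends on $y$ is
$$e^{N(\lambda+\mu+iy)\Xi/2}\,\rho^{\otimes n}\,e^{N(\lambda-\mu-iy)\Xi/2}.$$
It is entire in $y$. At the complex point $y+is$ it equals $F(\lambda+\mu-s+iy)F(\lambda-\mu+s+iy)^\dagger$. Moving the contour from $s=0$ to $s=\mu$ gives $Y_x=M_x+D_x$, where
$$M_x=\int_{-L}^Ldy\int d\lambda\;\nu_y(\lambda-x)\,e^{-N\lambda^2/2}F(\lambda+iy)F(\lambda+iy)^\dagger,$$
$$\nu_y(\lambda)=2\int a(\lambda+\mu)a(\lambda-\mu)\Gamma_y(\mu)\,d\mu,\qquad\Gamma_y(\mu)=e^{-N\mu^2/2}\gamma(y+i\mu).$$
The function $\nu_y$ is real, because $\Gamma_y(-\mu)=\overline{\Gamma_y(\mu)}$. Hence the remainder $D_x$ is Hermitian.

The remainder comes from the two ends of the contour. It is an integral of operators $F(z)F(z')^\dagger$, with $\operatorname{Im}z=\operatorname{Im}z'=\pm L$ and with real parts between $\lambda-\mu$ and $\lambda+\mu$. By (S5) and (S7), the integrating measure has total variation at most $e^{N(C-L^2/4)}$, with $C$ independent of $L$.

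Let $\Sigma_x$ be the integral of $\frac12[F(z)F(z)^\dagger+F(z')F(z')^\dagger]$ against the absolute value of that measure. Then $\pm D_x\le\Sigma_x$. The norm $\|F(z)\|_2$ depends only on $\operatorname{Re}z$, so we can fix $L$ such that $\operatorname{Tr}\Sigma_x\le e^{-N}$. By Lemma S1(a), $\Sigma_x\in\mathcal S$. Thus
$$M_x+\Sigma_x\ge Y_x\ge0,\qquad\|M_x+\Sigma_x-Y_x\|_1\le2e^{-N}.$$
We define $Z_x$ as the average of $M_{x'}+\Sigma_{x'}$ over $|x'-x|\le1/N$.

Property (a) follows from (S6). For (b), note that the mass of $\gamma$ outside $|y|\le N^{-3/5}$ tends to zero. Moreover,
$$\|U_yf_x-F(0)\|_2^2=\mathbb E\big|e^{N(x+iy)\Xi/2-Nx^2/4}-1\big|^2\to0$$
uniformly for $|x|,|y|\le2N^{-3/5}$, since $\sqrt N\,\Xi$ is uniformly sub-Gaussian. Together with (S6), this proves (b).

*Step 4: the base norm.* Shifting the contour from $\mu$ to $\mu+ip$ and using (S7) gives $|\hat\Gamma_y(ip)|\le e^{O(N^{1/3})}e^{-Np^2/2}$. Fourier inversion of $\Gamma_y$ gives
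$$\hat\nu_y(iq)=\frac N{2\pi}\int\hat\Gamma_y(ip)\,\hat a\Big(i\frac{q-p}2\Big)\,\hat a\Big(i\frac{q+p}2\Big)dp .$$
By (S5), the integrand is at most $e^{o(1)N}e^{-NE(p,q)}$ in modulus, where
$$E(p,q)=\frac{B(q-p)+B(q+p)}2-\frac{q^2}2 .$$
Convexity of $B$ gives $E(p,q)\ge\operatorname{Re}\Psi(iq)$. We also have $E(p,q)\ge p^2/2-C$, which controls large $p$. Hence
$$|\hat\nu_y(iq)|\le e^{o(1)N}e^{-N\operatorname{Re}\Psi(iq)}.$$

The terms $\Sigma_{x'}$ contribute at most $e^{-N}$ to the base norm of $\sum_xP(x)Z_x$. The rest is a signed combination of the operators $e^{-N\lambda^2/2}F(\lambda+iy)F(\lambda+iy)^\dagger$. By Lemma S1, these are separable and have trace at most $e^{o(1)N}$.

For each $y$, the coefficient is a function of $\lambda$ that is supported in a fixed bounded interval. Its transform is $\hat P(iq)\,\hat\nu_y(iq)\operatorname{sinc}q$. Since $\operatorname{sinc}\in L^2$, Plancherel's identity and Cauchy–Schwarz bound its $L^1$ norm by $e^{o(1)N}\sup_q|\hat P(iq)|e^{-N\operatorname{Re}\Psi(iq)}$. Integrating over $|y|\le L$ proves (c). ∎

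**Proof of Theorem 2.** By Propositions S4 and S5, only the upper bound on $E_c$ remains. Let $a>\pi/2$, and for $\operatorname{Re}\zeta>0$ define
$$\Theta(\zeta)=\frac1{2\pi}\int_{-a}^a\frac{a^2-y^2}{\zeta-iy}\,dy .$$
The real part of $\Theta$ is the Poisson integral of $\max(a^2-y^2,0)/2$. This boundary function takes values in $[0,a^2/2]$, and its distributional second derivative is at least $-1$. Poisson averaging preserves both properties, so $0\le\operatorname{Re}\Theta\le a^2/2$ and $\operatorname{Re}\Theta''\le1$.

For $s>0$, direct integration gives
$$\Theta'(s)=\frac2\pi\Big(s\arctan\frac as-a\Big).$$
As $s\downarrow0$, we have $-\Theta'(s)\to2a/\pi>1$ and $\Theta''(s)\to1$. So, for a small fixed $s$, the function
$$\Psi(\zeta)=\Theta(s+\zeta)-\Theta(s)-\Theta'(s)\zeta$$
is admissible of type $\ell=-\Theta'(s)>1$. It satisfies $\operatorname{Re}\Psi(iy)\ge-a^2/2$.

Apply Proposition S6 with $P$ the unit mass at $0$. The states $Z_0/\operatorname{Tr}Z_0$ approximate $\rho^{\otimes n}$ and have base norm at most $e^{N(a^2/2+o(1))}$. By (F1), $E_c(\rho)/t^2\le a^2/2+o(1)$. Let $a\downarrow\pi/2$. ∎

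## V. Conversion between weakly entangled states

### A. A bounded substitute for the Gaussian

**Lemma S7.** *Let $b>1$. There are an admissible $\Psi$ of type $\ell$, a compact interval $X\ni0$ with $\max X<\ell-1$, constants $\delta,C_1>0$, and an integer $J$ with the following property. For every large $N$ there is a probability distribution $p$ on $X$, with $O(N^J)$ atoms, such that:*

*(a) $p(x)\le Ce^{-N(1+\delta)x^2/2}$ for all $x$, and $p(x)\ge cN^{-J}$ for some $|x|\le C/N$.*

*(b) For all real $u$ and $y$, with $u_+=\max(u,0)$,*
$$|\hat p(u-b+iy)|\,e^{-N(u-b)^2/2}\le Ce^{C|u|}\exp N\Big(\operatorname{Re}\Psi(iy)-\frac{\delta b^2}2-\frac{\delta u^2}2+C_1u_+\Big).$$

*Proof.* Choose $\theta\in(1/b,1)$ and $\eta>0$ such that $1-\delta:=\theta(1+2\eta)<1$.

*Step 1: one coin.* Consider a variable that equals $\pi_0-1$ with probability $\pi_0$, and equals $\pi_0$ otherwise. Its cumulant generating function is
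$$\varphi_0(\zeta)=\pi_0\zeta+\ln(1-\pi_0+\pi_0e^{-\zeta}).$$
Put $\varphi=\varphi_0/\varphi_0''(0)$. The real part of $\varphi$ is defined on all of $\mathbb C$, with values in $[-\infty,\infty)$. In terms of $z=\pi_0e^{-\zeta}/(1-\pi_0)$,
$$\varphi_0'=\pi_0-\frac z{1+z},\qquad\varphi_0''=\frac z{(1+z)^2}.$$

Choose $\pi_0$ and $u_0>0$ so small that $|z|\le1/2$ and $|\varphi''|\le1+\eta$ on $\operatorname{Re}\zeta\ge-2u_0$. On that half-plane we also have $\operatorname{Re}\varphi'(\zeta)\ge\varphi'(\operatorname{Re}\zeta)$, because $\operatorname{Re}\frac z{1+z}\le\frac{|z|}{1+|z|}$.

For $0\le v\le u_0$ and $u\ge0$, we claim that
$$\operatorname{Re}\varphi(-v-u+iy)\le\operatorname{Re}\varphi(-v+iy)-u\varphi'(-v)+D(u).\tag{S8}$$
Here $D(u)=(1+\eta)u^2/2$ for $u\le u_0$, and $D(u)=C_0u$ for $u>u_0$, with a suitable constant $C_0$. The first case is Taylor's formula. In the second, the left side is at most $\varphi(-v-u)\le Cu$, while $\operatorname{Re}\varphi(-v+iy)\ge-C$ and $\varphi'(-v)\le0$.

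Let $u_1=2\max(C_0,u_0)$. Then $D(u)\le(1+\eta)u^2/2$ outside the interval $(u_0,u_1]$. Inside it, $D(u)\le C_0u^2/u_0$.

*Step 2: many scales.* Choose an integer $J\ge2C_0/(\eta u_0)$. For $0<\epsilon\le u_0/b$, put $\epsilon_j=\epsilon(u_0/u_1)^j$ and
$$\Upsilon(\zeta)=\frac\theta J\sum_{j=1}^J\epsilon_j^{-2}\varphi(\epsilon_j\zeta).$$
For each $u\ge0$, at most one index $j$ has $\epsilon_ju\in(u_0,u_1]$. Summing (S8) therefore gives, for $0\le v\le b$ and $u\ge0$,
$$\operatorname{Re}\Upsilon(-v-u+iy)\le\operatorname{Re}\Upsilon(-v+iy)-u\Upsilon'(-v)+(1-\delta)u^2/2 .\tag{S9}$$

On $\operatorname{Re}\zeta\ge-2b$ we have $|\Upsilon''|\le1-\delta$. On the same half-plane, both $\Upsilon'$ and $\Upsilon(\zeta)-\ell_0\zeta$ are bounded, where
$$\ell_0=\frac\theta{J(1-\pi_0)}\sum_j\epsilon_j^{-1}.$$
The bound on $\Upsilon''$, together with (S9) at $v=y=0$, gives $\Upsilon(u)\le(1-\delta)u^2/2$ for all real $u$.

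We have $-\Upsilon'(-b)\le b$, and $-\Upsilon'(-b)\to\theta b>1$ as $\epsilon\to0$. Fix $\epsilon$ such that $-\Upsilon'(-b)>1$. Then
$$\Psi(\zeta)=\Upsilon(\zeta-b)-\Upsilon(-b)-\Upsilon'(-b)\zeta$$
is admissible of type $\ell=\ell_0-\Upsilon'(-b)>\ell_0+1$.

*Step 3: the distribution.* For each $j$, take $\lceil N\theta/(J\epsilon_j^2\varphi_0''(0))\rceil$ independent coins and multiply them by $\epsilon_j/N$. Let $p$ be the law of the total sum. It has $O(N^J)$ atoms, contained in $[-C,\ell_0+C/N]$. Thus a suitable interval $X$ exists. Taking the rounding into account,
$$|\hat p(\zeta)|\le e^{C|\operatorname{Re}\zeta|}e^{N\operatorname{Re}\Upsilon(\zeta)}.$$

The first claim of (a) is now Chernoff's bound. For the second, set each of the $J$ binomial counts equal to its mode. A mode lies within $1$ of the mean and has probability at least $c/N$.

For (b), start from
$$\operatorname{Re}\Upsilon(-b+iy)=\operatorname{Re}\Psi(iy)+\Upsilon(-b)\le\operatorname{Re}\Psi(iy)+(1-\delta)b^2/2 .$$
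For $u\le0$, apply (S9) with $v=b$ and increment $|u|$, and use $-\Upsilon'(-b)\le b$. For $u>0$, use that $\Upsilon'$ is bounded. In both cases, subtracting $(u-b)^2/2$ gives the claim. ∎

### B. Statistics of separable inputs

In the next lemma, $N$ need not equal $nt^2$. We only assume that $N\to\infty$ with $n$, and that $\tau:=\sqrt{N/n}\le t/b$. Define the commuting observables
$$S=\frac\tau N\sum_{i=1}^n(w_i-t),\qquad V=\frac1n\sum_{i=1}^n(w_i^2-1).$$
In $\rho^{\otimes n}$, both have mean $0$ and variance $O(1/N)$.

**Lemma S8.** *Fix $L,\kappa'>0$. For every separable state $\sigma$ of $n$ copies, and every $\zeta$ with $|\zeta|\le L$ and $\operatorname{Re}\zeta\ge\sqrt t$,*
$$\big|\operatorname{Tr}\sigma\,\Pi_{\kappa'}(V)e^{N\zeta S}\big|\le\exp N\Big(\operatorname{Re}\big(\tfrac12\zeta^2-b\zeta\big)+\frac{L^4}{8\kappa'}+o(1)\Big).$$

*Proof.* For real $\beta$ in any fixed bounded interval, consider
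$$T=\exp\big(\tau\zeta w-\tfrac12\tau^2\zeta^2w^2+i\tau^2\beta(w^2-I)\big)=I+\tau\zeta w+i\tau^2\beta(w^2-I)+O(\tau^3).$$
For small $t$ we have $|\tau\zeta-r|\le r$. So Corollary S3 gives $\|T\|_{\rm st}^n\le e^{Cn\tau^3}=e^{o(1)N}$. Moreover,
$$T^{\otimes n}=\exp N\big(\zeta(S+t/\tau)-\tfrac12\zeta^2(1+V)+i\beta V\big).$$
Since $t/\tau\ge b$, inequality (S2) gives
$$\big|\operatorname{Tr}\sigma\,e^{N(\zeta S-\zeta^2V/2+i\beta V)}\big|\le\exp N\big(\operatorname{Re}(\tfrac12\zeta^2-b\zeta)+o(1)\big).\tag{S10}$$

For arbitrary real $\beta$, the left side of (S10) is at most $e^{CN}$, with $C$ independent of $\beta$. To see this, take absolute values, use that $V$ is bounded, and apply (S10) at $\operatorname{Re}\zeta$ with $\beta=0$.

Now insert
$$\Pi_{\kappa'}(V)=\frac N{2\pi}\int\hat\Pi_{\kappa'}\big(\tfrac12\zeta^2-i\beta\big)\,e^{N(-\zeta^2V/2+i\beta V)}d\beta .$$
By (S1), the weight has total variation at most $e^{N(L^4/(8\kappa')+o(1))}$ and has Gaussian tails in $\beta$. Use (S10) on a large fixed interval of $\beta$, and the bound $e^{CN}$ outside it. ∎

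### C. Proof of Theorem 1

Non-entangling channels are closed under composition, so $R(\rho\to\omega)E_d(\omega)\le E_d(\rho)$. Proposition S4 then gives the upper bound in (2).

For the lower bound, fix $b>1$ and write $t'=t(\omega)$. We convert $n$ copies of $\rho$ into
$$n'=\lfloor nt^2/(b^2t'^2)\rfloor$$
copies of $\omega$, whenever $\rho$ and $\omega$ are close enough to $\sigma_*$ and $\sigma_*'$. Since $b>1$ is arbitrary, this suffices. From now on, $o(1)$ refers to the limit in both states.

Put $N=n't'^2$, so that $\sqrt{N/n}\le t/b$. Take $\Psi,X,p,\delta,C_1,J$ from Lemma S7. Take the operators $Z_x$ from Proposition S6, applied to $n'$ copies of $\omega$. Let $c_0=\delta b^2/2$, and choose parameters in the following order:

1. $\kappa$ such that $C_1^2/(2\kappa)\le c_0/4$;
2. a large $L\ge C_1$, as required in Step 2 below;
3. $\kappa'$ such that $(2L)^4/(8\kappa')\le c_0/4$.

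*Step 1: the main branch of the channel.* Define a probability distribution on $X$ by
$$m(x)=\mathcal Z^{-1}\,p(x)\,e^{Nx^2/2}\operatorname{sinc}^{32J}(N^{2/3}x).$$
Lemma S7(a) gives $\mathcal Z\ge cN^{-J}$. Together with Proposition S6(a), it also gives, for small $t'$,
$$\sum_{|x|>N^{-3/5}}m(x)\,(1+\operatorname{Tr}Z_x)\le CN^{2J}N^{-32J/15}\to0 .$$
By Proposition S6(b), $\mathcal N:=\sum_xm(x)\operatorname{Tr}Z_x\to1$ as $n\to\infty$. Set
$$T_x=\Pi_{\kappa'}(V)\,\Pi_\kappa(x-S),\qquad\Lambda_0(Y)=\mathcal N^{-1}\sum_xm(x)\operatorname{Tr}[T_xY]\,Z_x .$$
Since $0\le T_x\le I$, the map $\Lambda_0$ is completely positive and trace non-increasing. By Chebyshev's inequality, $\operatorname{Tr}T_x\rho^{\otimes n}\to1$ uniformly for $|x|\le N^{-3/5}$. Hence
$$\|\Lambda_0(\rho^{\otimes n})-\omega^{\otimes n'}\|_1\to0\qquad(n\to\infty).\tag{S11}$$

*Step 2: separable inputs.* Let $\sigma$ be a separable state, and put $q(x)=\operatorname{Tr}T_x\sigma$ for real $x$. Then $\hat q(\zeta)=\hat\Pi_\kappa(\zeta)\operatorname{Tr}\sigma\,\Pi_{\kappa'}(V)e^{N\zeta S}$. By (S1) and Lemma S8, for $|\zeta|\le2L$ and $\operatorname{Re}\zeta\ge\sqrt t$,
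$$\big|\hat q(\zeta)\,e^{-N\zeta^2/2+Nb\zeta}\big|\le\exp N\Big(\frac{\operatorname{Re}(\zeta^2)}{2\kappa}+\frac{c_0}4+o(1)\Big).\tag{S12}$$

Invert $\hat q$ on the line $\operatorname{Re}\zeta=\sqrt t$. Let $q_L$ be the contribution of the segment $\mathcal C$ on which $|\operatorname{Im}\zeta|\le L$. On the rest of the line, bound the trace in $\hat q$ by its value at $\zeta=\sqrt t$, and use (S1). This gives
$$\sup_X|q-q_L|\le\exp N\big(c_0/4-L^2/(2\kappa)+o(1)\big).\tag{S13}$$

The Gaussian identity
$$e^{N(x-\zeta)^2/2}=\sqrt{\frac N{2\pi}}\int e^{N[(u-b)(x-\zeta)-(u-b)^2/2]}du$$
yields
$$q_L(x)e^{Nx^2/2}=\int\nu(u)\,e^{N[(u-b)x-(u-b)^2/2]}du,$$
where
$$\nu(u)=\sqrt{\frac N{2\pi}}\,\frac N{2\pi i}\int_{\mathcal C}\hat q(\zeta)\,e^{-N\zeta^2/2+Nb\zeta}e^{-Nu\zeta}d\zeta .$$

For $u\le0$, inequality (S12) gives
$$|\nu(u)|\le\exp N\big(\sqrt t\,|u|+c_0/4+o(1)\big).$$
For $u>0$, replace $\mathcal C$ by the other three sides of the rectangle whose right side lies on $\operatorname{Re}\zeta=C_1$. Then (S12) gives
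$$|\nu(u)|\le e^{N(c_0/2+o(1))}\big(e^{-NC_1u}+e^{-NL^2/(2\kappa)}\big).$$

We insert these bounds into the identity
$$\sum_xp(x)e^{Nx^2/2}q_L(x)e^{iNyx}=\int\nu(u)\,\hat p(u-b+iy)\,e^{-N(u-b)^2/2}du$$
and apply Lemma S7(b). For $u\le0$ we use $\sqrt t|u|-\delta u^2/2\le t/\delta-\delta u^2/4$. For $u>0$, the factor $e^{-NC_1u}$ cancels the growth allowed in Lemma S7(b). The error (S13) enters with total weight $\sum_xp(x)e^{Nx^2/2}=O(N^J)$. Altogether, for every real $y$,
$$\Big|\sum_xp(x)e^{Nx^2/2}q(x)e^{iNyx}\Big|\le e^{N(\operatorname{Re}\Psi(iy)-c_0/2+o(1))}+e^{N(C-L^2/(2\kappa))},$$
with $C$ independent of $L$ and $\kappa'$. Since $\operatorname{Re}\Psi(iy)$ is bounded, we can fix $L$ so that the second term is smaller than the first.

The sinc factor in $m$ is an average of functions $e^{iN\vartheta x}$ with $|\vartheta|\le32JN^{-1/3}$. Also, $\operatorname{Re}\Psi(iy)$ is Lipschitz. Therefore $P(x):=m(x)q(x)$ satisfies
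$$|\hat P(iy)|\le\exp N\big(\operatorname{Re}\Psi(iy)-c_0/2+o(1)\big).$$
Proposition S6(c) now shows that, for $\rho$ and $\omega$ close enough to their limits and for large $n$,
$$\|\Lambda_0(\sigma)\|_{\mathcal S}\le e^{-cN}\qquad\text{for every separable state }\sigma.\tag{S14}$$

*Step 3: completion to a non-entangling channel.* The images $\Lambda_0(\sigma)$ of the separable states form a compact set. It spans a non-zero real vector space of dimension $d=O(N^J)$. Choose $d$ of these images with the largest absolute determinant. By Cramer's rule, every image is a combination of them with coefficients in $[-1,1]$.

By (S14), the chosen images can be written as $\sigma_i^+-\sigma_i^-$, with $\sigma_i^\pm\in\mathcal S$ and $\operatorname{Tr}(\sigma_i^++\sigma_i^-)\le e^{-cN}$. Put $\Sigma=\sum_i(\sigma_i^++\sigma_i^-)$. Then $\Lambda_0(\sigma)+\Sigma\in\mathcal S$ for every separable state $\sigma$, and $0<\operatorname{Tr}\Sigma\le de^{-cN}$. Define the channel
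$$\Lambda(Y)=\Lambda_0(Y)+\big(\operatorname{Tr}Y-\operatorname{Tr}\Lambda_0(Y)\big)\frac\Sigma{\operatorname{Tr}\Sigma}.$$
On a separable state, the bracket is at least $1-e^{-cN}$, which exceeds $\operatorname{Tr}\Sigma$ for large $n$. So $\Lambda$ is exactly non-entangling. By (S11), $\|\Lambda(\rho^{\otimes n})-\omega^{\otimes n'}\|_1\to0$. ∎

## VI. Further considerations

### A. Proof of Corollary 3

(a) The maximally mixed state is an interior point of the set of separable states [17]. The gauge function of this set, centred there, is finite and convex. It is therefore differentiable almost everywhere. By homogeneity, differentiability at an entangled state $\omega$ means that the segment from $\omega$ meets the boundary at a point with a unique supporting hyperplane. That point contains a positive fraction of white noise, so it has full rank.

(b) Let $\Gamma$ denote partial transposition. For two qubits, every witness has the form $-P-Q^\Gamma$ with $P,Q\ge0$ [18]. If it has zero expectation on a full-rank separable state $\sigma_*$, then $P=0$ and $Q$ is supported in $\ker\sigma_*^\Gamma$.

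This kernel has dimension at most one. Indeed, every two-dimensional subspace of $\mathbb C^2\otimes\mathbb C^2$ contains a product vector, and a product vector in $\ker\sigma_*^\Gamma$ would give one in $\ker\sigma_*$. So the witness at a full-rank boundary point is unique up to positive multiples.

(c) By (a), regular states exist. By Theorem 2, all entangled states close enough to one of them have $E_d<E_c$, and these form a non-empty open set.

If $d_Ad_B>6$, there are entangled PPT states [19]. Adding a little white noise and then perturbing gives an open set of entangled states with positive definite partial transpose. By (a), the segment from one of them meets the boundary at a regular state $\sigma_*$. Its partial transpose is positive definite too, so all states near $\sigma_*$ are PPT. ∎

### B. More open questions

Theorem 1 leaves open how fast the round-trip loss between weakly entangled states vanishes, and whether it can be exactly zero on an open set of pairs. At a non-smooth boundary point several non-commuting witnesses may be relevant, and we do not know which ratios $E_d/E_c$ occur there. It also remains open whether almost every entangled state, including those far from the boundary, is irreversible under non-entangling operations. Finally, it would be interesting to know which other resource theories satisfy an analogue of Proposition S2, and whether the constant $4/\pi^2$ appears in them as well.
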